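# Trading Dimensions for Trees: The Parity Counterexample for Best-scored Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hang, Liu and Steinwart use the parity of $d$ binary features to argue that a forest is inconsistent when its trees are confined to predefined dimensions, and they report an error of 50%. We determine how far this counterexample extends. The smallest error of a majority vote of $m$ trees, each reading at most $s<d$ coordinates, is
$$2^{-\Theta(1+\Lambda)},\qquad \Lambda=\frac sd\min\{s,\log m\}.$$
Thus $(1/\varepsilon)^{\Theta(d/s)}$ trees are necessary and sufficient for error $\varepsilon\le1/4$, once $s$ exceeds a constant multiple of $\sqrt{d\log(1/\varepsilon)}$. The optimal forests come from nested Hamming codes. They remove a logarithmic factor from the exponent given by polynomial interpolation, and they also improve the upper bound for randomized PP protocols for the inner product. Finally, we show that an arbitrarily small perturbation of the feature distribution can make a trained best-scored subspace forest right on almost all inputs, or wrong on almost all inputs.

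## 1 Introduction

Ensemble methods often restrict each learner to a part of the features and rely on the vote to recover what is lost. Examples are the random subspace method (Ho, 1998) and random-projection ensembles (Cannings and Samworth, 2017). In their study of best-scored random forests, Hang, Liu and Steinwart (2019, Section 5) give a counterexample to this practice. They label the vertices of the $d$-dimensional cube by parity, allow each tree one dimension, and report a misclassification ratio of 50%. They add that the example extends to trees using up to $d-1$ dimensions.

Inconsistency does extend, since parity is not the sign of a polynomial of degree below $d$ (Minsky and Papert, 1969). The size of the error is a more delicate matter, and two cases were settled by Aspnes, Beigel, Furst and Rudich (1994). They found the exact error of the best polynomial of degree $s$, which corresponds to an unlimited number of trees. They also used the Hamming code to solve a voting puzzle in which $d$ voters each miss one bit. For shallow trees, interpolation applied to parities of blocks of coordinates reaches a fixed error with $(d/s)^{O(d/s)}$ trees. Trade-offs between the number and the size of trees have also been studied for the majority function (Akutsu, Melkman and Takasu, 2023). To our knowledge, the error attainable on parity by a given number of trees has not been determined.

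We make two contributions.

*(i)* We determine this error for all $d$, $s$ and $m$, up to constants in the exponent. We characterize when it tends to $1/2$, find a transition at $s=d/2$, and show that the smallest forest with error $\varepsilon$ has $2^{\Theta(\sqrt{d\log(1/\varepsilon)})}$ leaves.

*(ii)* We show that the same quantity governs trees trained on data, in both directions. With a marginal distribution arbitrarily close to uniform, the 50% can become nearly 0% or nearly 100%. This happens even when the dimensions are drawn at random and selected by their empirical score.

Section 2 fixes the notation. Section 3 states the main results and compares them with earlier work. Section 4 presents the estimates behind them, and Section 5 treats trained forests. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$ and $\log=\log_2$. The letters $c,C$ denote positive universal constants that may change from line to line.

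Let $\mathrm U$ be the uniform distribution on $\mathcal X=\{-1,1\}^d$. For $S\subset[d]$ put $\chi_S(x)=\prod_{i\in S}x_i$, and let $\chi=\chi_{[d]}$. These functions form an orthonormal basis of $L_2(\mathrm U)$. We write $V=\sum_T\widehat V(T)\chi_T$, and the degree of $V$ is the largest $|T|$ with $\widehat V(T)\neq0$. A family of sets is an *antichain* if no member is contained in another. Finally, $Z_b$ is a sum of $b$ independent uniform signs.

### 2.2 Trees and Forests

A *tree* is a decision tree $g:\mathcal X\to\{-1,1\}$ whose nodes query single coordinates. Every axis-parallel classification tree has this form on the vertices of the cube. A *forest* is a classifier
$$f=\operatorname{sign}V,\qquad V=g_1+\dots+g_m .$$
We always take $m$ odd, since a fixed rule for breaking ties amounts to one additional constant tree. Adding two opposite constant trees does not change $f$, so a forest with fewer than $m$ trees also counts as one with $m$ trees.

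A tree is an *$s$-subspace tree* if it uses at most $s$ coordinates in total. More generally, it has *depth at most $s$* if each path uses at most $s$ coordinates. In both cases its degree is at most $s$. The functions $\pm\chi_S$ are $|S|$-subspace trees with $2^{|S|}$ leaves.

### 2.3 Best-scored Subspace Forest

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent observations from $\mathrm P$, and let $\mathcal R_{\mathrm P}(f)=\mathrm P(f(X)\ne Y)$. The *tree trained on $S$* is
$$g_{n,S}(x)=\operatorname{sign}\sum_{j=1}^nY_j\mathbf 1\{(X_j)_S=x_S\},$$
with ties broken arbitrarily. For $|S|=1$ this is the classifier in the original counterexample.

In the *best-scored subspace forest* $f_{n,m}$, each of the $m$ trees independently draws $k$ uniform $s$-subsets of $[d]$, with replacement. It trains a candidate on each subset and keeps the one with the least empirical risk. All candidates have $2^s-1$ splits, so a penalty on the number of splits does not affect the choice.

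## 3 Main Results and Statements

### 3.1 Fundamental Assumptions

Throughout, $Y=\chi(X)$, so the Bayes risk is zero. Up to the names of the classes, this is the labeling of Hang, Liu and Steinwart. For $1\le s<d$ and odd $m$, define
$$\mathcal E=\mathcal E(d,s,m)=\min_f\mathrm U(f\ne\chi),\qquad \Lambda=\Lambda(d,s,m)=\frac sd\min\{s,\log m\},$$
where $f$ ranges over forests of $m$ trees of depth at most $s$. All our constructions use $s$-subspace trees. Every result therefore also holds if the minimum is restricted to such trees.

The uniform marginal is the hardest one. Indeed, for uniform $z\in\mathcal X$, the forest $x\mapsto\chi(z)f(z_1x_1,\dots,z_dx_d)$ errs at any given $x$ with probability $\mathrm U(f\neq\chi)$. Hence no reweighting of the vertices increases the minimal risk.

### 3.2 The Optimal Error of a Forest

**Theorem 3.1.** *For all $1\le s<d$ and odd $m$,*
$$c\,2^{-C\Lambda}\le\mathcal E(d,s,m)\le C\,2^{-c\Lambda}.$$

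The next theorem says when the value 50% is correct.

**Theorem 3.2.** *If $ms<d$, then $\mathcal E=1/2$. Otherwise, with $\lambda=\min\{\Lambda,1\}$,*
$$c\sqrt{\frac{\lambda}{\log(2/\lambda)}}\le\frac12-\mathcal E\le C\sqrt\lambda .$$
*In particular, along sequences with $ms\ge d$, we have $\mathcal E\to1/2$ if and only if $\Lambda\to0$.*

Let $\varepsilon\le1/4$. By the two theorems, no forest has error at most $\varepsilon$ if $s\le c\sqrt{d\log(1/\varepsilon)}$. If $s\ge C\sqrt{d\log(1/\varepsilon)}$, the least sufficient number of trees is $(1/\varepsilon)^{\Theta(d/s)}$.

### 3.3 Trees Using a Fixed Fraction of the Dimensions

**Theorem 3.3.**

1. *Always $\mathcal E\ge1/(m+1)$. Equality holds if $m+1$ is a power of two, $s\ge d/2$ and $d\ge m^2$.*
2. *Always $\mathcal E\ge\frac16\,m^{-2/\log(2d/s)}$.*
3. *If $r\ge1$ is an integer, $s\ge2^{-r}d$ and $d\ge m^2$, then $\mathcal E\le8\,m^{-1/(2^r-1)}$.*

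In high dimension, half of the features per tree are thus as good as all but one. Any smaller fixed fraction costs a power of $m$.

The forests in part 3 are *exact votes*: they are sums of signed parities that equal $\chi$ outside a small set. Among exact votes, the exponent $2^r-1$ is optimal.

**Proposition 3.4.** *Fix $\rho\in(0,1)$ and $\theta,K>0$. Suppose that for every $\varepsilon\in(0,1)$ there are a dimension $d$ and a sum $V$ of at most $K\varepsilon^{-\theta}$ functions $\pm\chi_S$, each with $|S|\le\rho d$, such that $\mathrm U(V\ne\chi)\le\varepsilon$. Then $\theta\ge1/\rho-1$.*

### 3.4 The Total Size of a Forest

Best-scored forests are regularized by their number of splits. The following result concerns this measure of size and places no restriction on depth.

**Theorem 3.5.** *Let $2^{-d}\le\varepsilon\le1/4$. Let $N(d,\varepsilon)$ be the least total number of leaves in a forest $f$ with $\mathrm U(f\ne\chi)\le\varepsilon$. Then*
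$$c\sqrt{d\log(1/\varepsilon)}\le\log N(d,\varepsilon)\le7\sqrt{d\log(1/\varepsilon)}.$$

The construction has a consequence outside classification. A *rectangle* is the indicator of a product set in $\{0,1\}^d\times\{0,1\}^d$.

**Corollary 3.6.** *For $2^{-d}\le\varepsilon\le1/4$, there is a random sum of at most $2^{1+7\sqrt{d\log(1/\varepsilon)}}$ rectangles, with coefficients $\pm1$, that equals $(-1)^{\langle v,w\rangle}$ at each $(v,w)$ with probability at least $1-\varepsilon$. Hence the inner product modulo two has randomized PP protocols of error $\varepsilon$ and cost $O(\sqrt{d\log(1/\varepsilon)})$.*

### 3.5 Comments and Discussions

The closest earlier work is that of Aspnes et al. (1994). Their theorem gives Theorem 3.1 for $m\to\infty$, and the lower bound in Theorem 3.5 is a routine consequence of it. Part 1 of Theorem 3.3 is a version of their Hamming code strategy in which each voter reads only half of the bits. Our lower bound for finite $m$ combines their inequality with random restrictions, used as in Linial, Mansour and Nisan (1993). The main new step is the nested construction that meets this bound.

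For fixed error, interpolation gives $\log m=O((d/s)\log(d/s))$ when $s\le d/2$, and total size $2^{O(\sqrt{d\log d})}$. Both logarithms turn out to be unnecessary. The order $\sqrt{d\log d}$ is also the upper bound for randomized PP protocols in arXiv:2612.35214 (Proposition 2.3), which Corollary 3.6 improves to $\sqrt d$.

For the probabilistic *rank* of the matrix $(-1)^{\langle v,w\rangle}$, Alman and Williams (2017) obtained $2^{O(\sqrt d\log d)}$ at fixed error. The preprint arXiv:2612.21418 (Theorem 1.5 and Lemma 4.1) already reaches the exponent $\sqrt{d\log(1/\varepsilon)}$ by using polynomials with few monomials, so we claim no new order for the rank. A count of monomials does not by itself bound the size of an unweighted forest or the cost of a PP protocol, because both also pay for the magnitudes of the coefficients.

With many-valued features, the value 50% can be restored for subspace trees by a standard count. On $[q]^d$ with $q\ge d$, forests of $(d-1)$-subspace trees are signs of functions in a space of dimension at most $dq^{d-1}$. By Sauer's lemma they realize at most $(eq/d)^{dq^{d-1}}$ labelings. By Hoeffding's inequality, some labeling forces error at least $1/2-\varepsilon$ on all of them once $(d/q)\ln(eq/d)<2\varepsilon^2$.

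## 4 Error Analysis

### 4.1 Bounding the Error from Above

A Hamming code replaces one parity by about $1/\varepsilon$ parities of half the length, and the replacement fails with probability $\varepsilon$. To replace all terms of a sum of $M$ parities, we use failure probability $\varepsilon/M$ for each. The length is then halved, while $\log(M/\varepsilon)$ is doubled. Their product is preserved, and this product is what appears in $\Lambda$.

Formally, fix positive integers $a_1,\dots,a_r$ and *keys* $u_{i\ell}\in\mathbb F_2^{a_\ell}$ for $i\in[d]$, $\ell\in[r]$. Draw independent uniform *shifts* $z_\ell\in\mathbb F_2^{a_\ell}$. For each tuple $\xi=(\xi_1,\dots,\xi_r)$ of nonzero vectors $\xi_\ell\in\mathbb F_2^{a_\ell}$, let
$$S_\xi=\{i:\langle\xi_\ell,u_{i\ell}\rangle=0\text{ for all }\ell\}.$$
The *nested Hamming vote* is
$$V=(-1)^r\sum_\xi(-1)^{\sum_\ell\langle\xi_\ell,z_\ell\rangle}\chi_{S_\xi}.\tag{4.1}$$
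It has $M=\prod_\ell(2^{a_\ell}-1)$ terms, which is an odd number.

**Lemma 4.1.** *For all keys and every $x\in\mathcal X$,*
$$\mathbb P_z\big(V(x)\ne\chi(x)\big)\le\sum_{\ell=1}^r2^{a_1+\dots+a_{\ell-1}-a_\ell}.$$
*In particular, if $a\ge2$ is an integer and*
$$a_\ell=2^{\ell-1}a-1,\tag{4.2}$$
*then this probability is at most $2^{2-a}$, and $M\le2^{(2^r-1)a}$.*

Random keys make all the sets small, even when there are far more trees than dimensions.

**Proposition 4.2.** *Let $1\le s<d$, and let $m\ge1$ be any integer. There are an odd $M\le m$, an antichain $S_1,\dots,S_M$ of sets of size at most $s$, and random signs $\sigma_1,\dots,\sigma_M$ such that, for every $x$,*
$$\mathbb P\Big(\sum_{t=1}^M\sigma_t\chi_{S_t}(x)\ne\chi(x)\Big)\le8\cdot2^{-\Lambda(d,s,m)/768}.$$

### 4.2 Bounding the Error from Below

**Lemma 4.3** (Aspnes et al., 1994). *If $Q:\{-1,1\}^b\to\mathbb R$ has degree at most $j$, then $\chi_{[b]}Q\le0$ on at least a fraction $\mathbb P(Z_b>j)$ of the cube.*

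We also use two standard tail estimates.

**Lemma 4.4.** *For real $0<j<b$,*
$$\mathbb P(Z_b>j)\ge11^{-1-8j^2/b}\qquad\text{and}\qquad\mathbb P(Z_b>j)\ge\frac12-\frac{j+1}{2\sqrt b}.$$

The number of trees enters through the following estimate.

**Proposition 4.5.** *Let a forest of $m$ trees of depth at most $s<d$ have error $\varepsilon$ under $\mathrm U$, and put $\rho=s/d$. Let $B$ be a uniform $b$-subset of $[d]$. For $j\ge0$, put $\pi=\max_{|T|\le s}\mathbb P(|T\cap B|>j)$. Then*
$$\text{(a)}\ \ \varepsilon\ge\frac1{m+1},\qquad\text{(b)}\ \ \varepsilon\ge\frac{\mathbb P(Z_b>j)}{1+2m^2\pi},\qquad\text{(c)}\ \ \varepsilon\ge\frac1{2^b+2m^2\rho^b}.$$
*Inequality (c) also holds for integers $b>d$.*

## 5 A Counterexample

So far the labels of the leaves were chosen freely. We now let the data choose them. Under the exactly uniform marginal, a forest trained on predefined proper subsets has expected risk tending to $1/2$, because its normalized cell sums have a centered Gaussian limit. This value is unstable. For $\delta\in(0,1)$, call $\mathrm P$ *$\delta$-uniform* if $Y=\chi(X)$ and
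$$(1-\delta)2^{-d}\le\mathrm P(X=x)\le(1+\delta)2^{-d}\qquad\text{for all }x.$$

**Theorem 5.1.** *Let $1\le s<d$, let $m$ be odd, and let $\delta\in(0,1)$. There are sets $S_1,\dots,S_M$ of size at most $s$, with $M\le m$ odd, and $\delta$-uniform distributions $\mathrm P^\pm$ with the following property. Let $f_n=\operatorname{sign}\sum_tg_{n,S_t}$ be trained on the respective distribution. Almost surely, for all large $n$, each tree has risk below $1/2$, and*
$$\mathcal R_{\mathrm P^+}(f_n)\le C2^{-c\Lambda},\qquad\mathcal R_{\mathrm P^-}(f_n)\ge1-C2^{-c\Lambda}.$$
*Conversely, under any $\delta$-uniform distribution, every forest of $m$ trees of depth at most $s$ has risk between $(1-\delta)\mathcal E$ and $1-(1-\delta)\mathcal E$.*

The sets need not be supplied in advance, since scoring can find them.

**Theorem 5.2.** *Let $d=2^a-1$ be sufficiently large, $s=(d-1)/2$ and $k=\lfloor\binom ds d^{-3/2}\rfloor$. For every $\delta\in(0,1)$ there are $\delta$-uniform distributions $\mathrm P^\pm$ under which the best-scored subspace forest satisfies, almost surely,*
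$$\limsup_{n,m\to\infty}\mathcal R_{\mathrm P^+}(f_{n,m})\le\frac{C\log d}{\sqrt d},\qquad\liminf_{n,m\to\infty}\mathcal R_{\mathrm P^-}(f_{n,m})\ge1-\frac{C\log d}{\sqrt d}.$$
*In both cases every tree has risk below $1/2$ for all large $n$.*

Hang, Liu and Steinwart pass from trees to forests by bounding the excess risk of the vote by twice the average excess risk of its trees. The factor two is well known to be tight for arbitrary voters. Theorem 5.2 shows that it is asymptotically attained by trained and scored subspace trees, arbitrarily close to their own example.

## 6 Proofs

**Proof of Lemma 4.1.** Fix $x$ and a stage $\ell$. For $S\subset[d]$ and $\zeta\in\mathbb F_2^{a_\ell}$, put
$$S[\zeta]=\{i\in S:\langle\zeta,u_{i\ell}\rangle=0\},\qquad y_S=\sum_{i\in S:\,x_i=-1}u_{i\ell}.$$
Then $\chi_{S[\zeta]}(x)=\chi_S(x)(-1)^{\langle\zeta,y_S\rangle}$. Orthogonality of the characters of $\mathbb F_2^{a_\ell}$ gives
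$$-\sum_{\zeta\ne0}(-1)^{\langle\zeta,z_\ell\rangle}\chi_{S[\zeta]}(x)=\chi_S(x)\big(1-2^{a_\ell}\mathbf 1\{z_\ell=y_S\}\big).\tag{6.1}$$

Let $V_0=\chi$. Obtain $V_\ell$ from $V_{\ell-1}$ by replacing every $\chi_S$ by the left side of (6.1). Then $V_r=V$. The sum $V_{\ell-1}$ has at most $2^{a_1+\dots+a_{\ell-1}}$ terms, and their sets do not depend on the shifts. Each replacement changes the value at $x$ with probability $2^{-a_\ell}$. A union bound proves the first claim.

Under (4.2) we have $a_1+\dots+a_{\ell-1}-a_\ell=2-a-\ell$ and $\sum_\ell a_\ell\le(2^r-1)a$. This proves the second claim. ∎

**Proof of Proposition 4.2.** Put $h=\min\{s,\log m\}$. Choose $R=2^r$ with $6d/s\le R<12d/s$, and let $a=\lfloor h/(64R)\rfloor$. Then $a\ge\Lambda/768-1$. If $a<2$, the asserted bound exceeds one, and we take $M=1$, $S_1=\{1\}$.

Otherwise $s\ge h\ge128R>768$. Use (4.1) with (4.2), so that $M\le2^{Ra}\le2^{h/64}\le m$. Draw all keys independently and uniformly. Each $|S_\xi|$ is binomial with parameters $d$ and $1/R$, so
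$$\mathbb P(|S_\xi|\ge s)\le\binom dsR^{-s}\le(e/6)^s\le2^{-s}.$$

If $\xi\ne\xi'$, then for some $\ell$ the vectors $\xi_\ell,\xi'_\ell$ are distinct and nonzero, hence linearly independent over $\mathbb F_2$. Each coordinate therefore lies in $S_\xi\setminus S_{\xi'}$ with probability at least $1/(2R)$, and
$$\mathbb P(S_\xi\subset S_{\xi'})\le e^{-d/(2R)}\le2^{-s/24}.$$
Since $M2^{-s}+M^22^{-s/24}\le2^{-63s/64}+2^{-s/96}<1$, some choice of keys gives an antichain of sets of size at most $s$. Fix these keys. Lemma 4.1 bounds the failure probability by $2^{2-a}\le8\cdot2^{-\Lambda/768}$. ∎

**Proof of Lemma 4.3.** We recall the argument of Aspnes et al. The functions of degree less than $(b-j)/2$ form a space of dimension $2^b\,\mathbb P(Z_b>j)$. If $\{\chi_{[b]}Q\le0\}$ had fewer points than this, some nonzero $\varphi$ in that space would vanish on it. Then $\mathbb E[\chi_{[b]}Q\varphi^2]>0$. This is impossible, because $Q\varphi^2$ has degree less than $b$. ∎

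**Proof of Lemma 4.4.** The Paley–Zygmund inequality and symmetry give $\mathbb P(Z_n>\sqrt n/2)\ge3/32>1/11$ for all $n\ge1$. Let $u=\lceil8j^2/b\rceil$. If $u>b$, then $\mathbb P(Z_b>j)\ge2^{-b}\ge11^{-u}$. Otherwise split the $b$ signs into $u$ groups of size at least $b/(2u)$. With probability at least $11^{-u}$, every group sum exceeds half the square root of the group size. On this event $Z_b>\sqrt{ub/8}\ge j$.

For the second bound, $Z_b$ takes at most $j+1$ values in $[-j,j]$, each with probability at most $b^{-1/2}$. The claim follows by symmetry. ∎

**Proof of Proposition 4.5.** Let $V$ be the sum of the trees and $W=\chi V$. Since $m$ is odd, $1\le|W|\le m$. Moreover $\varepsilon=\mathrm U(W<0)$, and $\mathbb EW=0$ because $V$ has degree less than $d$. Hence $0\ge(1-\varepsilon)-m\varepsilon$, which is (a). We also obtain
$$\sum_T\widehat V(T)^2=\mathbb EW^2\le m\,\mathbb E|W|=2m\,\mathbb E\max\{-W,0\}\le2m^2\varepsilon.\tag{6.2}$$

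For (b), let $V_B=\sum_{|T\cap B|>j}\widehat V(T)\chi_T$. After the coordinates outside $B$ are fixed, $V-V_B$ has degree at most $j$, and $\chi$ becomes $\pm\chi_B$. Applying Lemma 4.3 on each such subcube gives
$$\mathbb P(Z_b>j)\le\mathrm U\big(\chi(V-V_B)\le0\big)\le\varepsilon+\mathrm U(|V_B|\ge1)\le\varepsilon+\sum_{|T\cap B|>j}\widehat V(T)^2.$$
Averaging over $B$ and using (6.2) proves (b).

For (c), at least a fraction $1-2^b\varepsilon$ of the subcubes with free coordinates $B$ contain no error. On each of these the mean of $W$ is at least one. By Parseval's identity, the squared subcube means have average $\sum_{T\supset B}\widehat V(T)^2$. Since $\mathbb P(B\subset T)\le\rho^b$ for $|T|\le s$, averaging over $B$ gives
$$1-2^b\varepsilon\le2m^2\rho^b\varepsilon .$$
For $b>d$, note that (a) gives $\varepsilon>0$, so that $\varepsilon\ge2^{-d}$. ∎

**Proof of Theorem 3.1.** For the upper bound, average Proposition 4.2 over $x$ and fix a good choice of signs.

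For the lower bound, the case $m=1$ follows from Proposition 4.5(a). Let $m\ge3$, $\rho=s/d$ and $q=\lceil\log(2m^2)\rceil\le4\log m$.

*Case 1: $s>q$ and $\rho>1/12$.* Here $\Lambda=\rho\log m$, so $\mathcal E\ge1/(m+1)\ge2^{-1-12\Lambda}$.

*Case 2: $s\le q$.* Take $b=d$ and $j=s$ in Proposition 4.5(b). Then $\pi=0$ and $j^2/b\le4\Lambda$.

*Case 3: $s>q$ and $\rho\le1/12$.* Take $b=\lfloor q/\rho\rfloor$ and $j=6q$. Then $12q\le b\le d$. Since $q\le4\min\{s,\log m\}$, we have $j^2/b\le72q\rho\le288\Lambda$. Furthermore,
$$\pi\le\binom b{6q}\rho^{6q}\le(e/6)^{6q}\le2^{-6q}.$$

In Cases 2 and 3 we have thus found $1\le j<b$ with
$$\mathcal E\ge\frac{\mathbb P(Z_b>j)}{1+2^{-5q}},\qquad\frac{j^2}b\le288\Lambda.\tag{6.3}$$
The first estimate of Lemma 4.4 completes the proof. ∎

**Proof of Theorem 3.2.** If $ms<d$, evaluating the trees in turn computes the forest by a single tree of depth less than $d$. Such a tree is orthogonal to $\chi$, so $\mathcal E=1/2$.

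Let $ms\ge d$, so that $m\ge3$. For the upper bound on $1/2-\mathcal E$ we may assume $\Lambda\le1/12$, which excludes Case 1 above. Then (6.3) and the second estimate of Lemma 4.4 give
$$\mathcal E\ge\tfrac12-\sqrt{288\Lambda}-2^{-5q}.$$
This suffices, because $2^{-5q}\le1/m\le s/d\le\Lambda$.

For the lower bound, first partition $[d]$ into any number $L$ of nonempty blocks. Take the vote of the $L$ block parities, adding the constant tree $+1$ if $L$ is even. Its correlation with $\chi$ has absolute value
$$2^{1-L}\Big|\sum_{i\le L/2}(-1)^i\binom Li\Big|=2^{1-L}\binom{L-1}{\lfloor L/2\rfloor}\ge(2L)^{-1/2}.$$
After negating all trees if necessary, its error is at most
$$\tfrac12-(8L)^{-1/2}.\tag{6.4}$$

Let $K$ be a large universal constant. Choose an odd $L\ge3$ with $\lambda L\ge K\log L$ and $L\le C\lambda^{-1}\log(2/\lambda)$. It is enough to show that $\mathcal E\le\frac12-\frac12(8L)^{-1/2}$.

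If $d\le Ls$, apply (6.4) with $\lceil d/s\rceil\le\min\{L,m\}$ blocks of size at most $s$. Since $m$ is odd, there is room for the constant tree when it is needed.

If $d>Ls$, use $L$ blocks of size at most $d'=\lceil d/L\rceil$, so that $s<d'\le2d/L$. Put $m'=\lfloor m/L\rfloor$ and $h=\min\{s,\log m\}$. Since $h=\Lambda d/s>\lambda L\ge K\log L$, we have $\log m'\ge\log m-\log(2L)\ge h/2$. Therefore
$$\Lambda(d',s,m')\ge\frac{\Lambda L}4\ge\frac K4\log L.$$
Replace each block parity by the random sum of Proposition 4.2 for $(d',s,m')$, setting unused coordinates to $1$. The resulting forest has an odd number of trees, at most $m$. At each $x$, some replacement fails with probability at most $8L^{1-K/3072}$. For large $K$ this is at most $\frac12(8L)^{-1/2}$. Averaging over $x$ and using (6.4) completes the proof. ∎

**Proof of Theorem 3.3.** The inequality in part 1 is Proposition 4.5(a). For part 2, apply Proposition 4.5(c) with $b=\lceil2\log m/\log(2/\rho)\rceil$. Then $m^2\rho^b\le2^b$, so
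$$\mathcal E\ge2^{-b}/3\ge\tfrac16m^{-2/\log(2/\rho)}.$$

For the constructions, consider (4.1) with $M\le m$. Let the key tuples $(u_{i1},\dots,u_{ir})$ run cyclically through the $M$ tuples of nonzero vectors. Each cycle contributes $\prod_\ell(2^{a_\ell-1}-1)\le2^{-r}(M-1)$ elements to $S_\xi$. Since $d\ge M^2$,
$$|S_\xi|\le2^{-r}(M-1)\frac{d+M-1}M\le2^{-r}d.$$
Taking $r=1$ and $a_1=\log(m+1)$ in Lemma 4.1 gives the equality in part 1.

For part 3, let $a=\lfloor\log m/(2^r-1)\rfloor$. The claim is trivial if $a<2$. Otherwise (4.2) gives $M\le m$ and error at most $2^{2-a}\le8m^{-1/(2^r-1)}$. ∎

**Proof of Proposition 3.4.** We compose the assumed votes with one another. Start with $V_0=x_1$ on one coordinate. Suppose that $V_r$ is a sum of $m_r$ signed parities on an index set $I$, each of length at most $\rho^r|I|$. Let $V'$ be the assumed vote for $\varepsilon=2^{-r-3}/m_r$, on an index set $I'$.

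On $\{-1,1\}^{I\times I'}$, apply $V_r$ to the row products. A term $\chi_T$ with $T\ne\emptyset$ becomes the parity of the variables $\prod_{i\in T}x_{ij}$, $j\in I'$, which are independent uniform signs. Replace this parity by $V'$ applied to these variables, and leave constant terms unchanged. This defines $V_{r+1}$.

The terms of $V_{r+1}$ have length at most $\rho^{r+1}|I\times I'|$. The probability of differing from the full parity has grown by at most $2^{-r-3}$, so it is at most $1/4$ for every $r$. In particular, $m_r$ is odd. Moreover,
$$\log m_{r+1}\le(1+\theta)\log m_r+\theta(r+3)+\log\max\{K,1\},$$
so $\log m_r=O((1+\theta)^r)$. If $(1+\theta)\rho<1$, we obtain forests with error at most $1/4$ and $\Lambda\le\rho^r\log m_r\to0$. This contradicts Theorem 3.2. ∎

**Proof of Theorem 3.5.** Put $\tau=\log(1/\varepsilon)\in[2,d]$. Use (4.2) with $a=\lceil\tau\rceil+2\le5\tau/2$, and choose $R=2^r$ with $\sqrt{d/\tau}<R\le2\sqrt{d/\tau}$. For independent uniform keys,
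$$\mathbb E\sum_\xi2^{|S_\xi|}=M(1+1/R)^d\le2^{Ra}e^{d/R}\le2^{7\sqrt{d\tau}}.\tag{6.5}$$
Fix keys for which the sum obeys this bound. By Lemma 4.1, the vote equals $\chi$ at each point with probability at least $1-\varepsilon$. Fixing good shifts proves the upper bound.

For the lower bound, write the vote of a forest with $N$ leaves and error at most $\varepsilon$ as a signed sum of indicators of leaves. Delete the leaves that fix more than $j$ coordinates. What remains has degree at most $j$, and it differs from the vote on a set of measure at most $N2^{-j}$. By Lemma 4.3,
$$\varepsilon+N2^{-j}\ge\mathbb P(Z_d>j).$$
Suppose that $d\ge2^{15}$ and $\tau\le2^{-14}d$, and take $j=\sqrt{d\tau}/32\ge4\tau$. Then $\mathbb P(Z_d>j)\ge3\varepsilon/2$. This follows from the first estimate of Lemma 4.4 if $\tau\ge6$, and from the second if $\tau<6$. Hence $N\ge2^{j-\tau-1}\ge2^{j/2}$.

Larger values of $\tau\le d$ follow by monotonicity, and $d<2^{15}$ follows from $N\ge2$, after decreasing $c$. ∎

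**Proof of Corollary 3.6.** Substitute $x_i=(-1)^{v_iw_i}$ into the random vote chosen after (6.5). Then $\chi(x)=(-1)^{\langle v,w\rangle}$, and
$$\chi_S(x)=\sum_{y\in\{0,1\}^S}\mathbf 1\{v_S=y\}(-1)^{\langle y,w_S\rangle}$$
is a signed sum of at most $2^{|S|+1}$ rectangles. This proves the first claim.

The cost of a PP protocol is its communication plus the logarithm of its inverse bias. Given $N$ signed rectangles, one player picks one uniformly and announces it. The players output its sign if it contains $(v,w)$, and a fair coin otherwise. This computes the sign of the sum, an odd integer, with communication $O(\log N)$ and bias at least $1/(2N)$. The shifts serve as the outer randomness. ∎

The results of Section 5 need one more lemma.

**Lemma 6.1.** *Let $S_1,\dots,S_N$ be an antichain of proper subsets of $[d]$. Let $\theta_1,\dots,\theta_N$ be nonzero reals with $\sum_i|\theta_i|\le\delta$. Then*
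$$\mathrm P(X=x)=2^{-d}\Big(1+\chi(x)\sum_i\theta_i\chi_{S_i}(x)\Big)$$
*defines a $\delta$-uniform distribution. Almost surely, for all large $n$ and all $i$, we have $g_{n,S_i}=\operatorname{sign}(\theta_i)\chi_{S_i}$. This tree has risk $(1-|\theta_i|)/2$.*

*Proof.* The masses sum to one because $\chi$ is orthogonal to each $\chi_{S_i}$. For any function $\varphi$ of the coordinates in $S_i$, the antichain property gives
$$\mathbb E_{\mathrm P}[Y\varphi(X)]=\mathbb E_{\mathrm U}\Big[\Big(\chi+\sum_j\theta_j\chi_{S_j}\Big)\varphi\Big]=\theta_i\,\mathbb E_{\mathrm U}[\chi_{S_i}\varphi].$$
Taking for $\varphi$ the indicator of a cell and applying the strong law of large numbers identifies the trained tree. Taking $\varphi=\operatorname{sign}(\theta_i)\chi_{S_i}$ gives its risk. ∎

**Proof of Theorem 5.1.** Take the antichain of Proposition 4.2. Fix signs such that $V=\sum_t\sigma_t\chi_{S_t}$ satisfies $\mathrm U(V\ne\chi)\le8\cdot2^{-\Lambda/768}$. Define $\mathrm P^\pm$ by Lemma 6.1 with $\theta_t=\pm\delta\sigma_t/M$. For large $n$, the trained forest is $\pm\operatorname{sign}V$. Both marginals have density at most two with respect to $\mathrm U$, and the risk bounds follow.

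For the converse, note that $f$ and $-f$ are both forests of the stated kind. Hence $\{f\ne\chi\}$ and $\{f=\chi\}$ both have uniform measure at least $\mathcal E$. ∎

**Proof of Theorem 5.2.** Put $N=\binom ds$, $T=N/k$ and $J=\lceil2\sqrt d\ln d\rceil$. For large $d$ we have $k\ge2$ and $d^{3/2}\le T\le2d^{3/2}$.

*Step 1: ranking the sets.* Use (4.1) with $r=1$, $a_1=a$ and shift zero, taking the $d$ nonzero vectors of $\mathbb F_2^a$ as keys. This gives a family $\mathcal H$ of $d$ distinct sets of size $s$. The keys span $\mathbb F_2^a$, so $y_{[d]}$ is uniform under $\mathrm U$. By (6.1),
$$\mathrm U\Big(-\sum_{S\in\mathcal H}\chi_S\ne\chi\Big)=\frac1{d+1}.\tag{6.6}$$

We can choose pairwise disjoint images $\mathcal H_1,\dots,\mathcal H_J$ of $\mathcal H$ under permutations of the coordinates. Indeed, at each step a uniform permutation produces a set already used with probability at most $Jd^2/N<1$. Each $\mathcal H_j$ satisfies (6.6).

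List all $s$-subsets as $S_1,\dots,S_N$, with $\mathcal H_j$ in positions $(j-1)d+1,\dots,jd$. Fix $\gamma_1>\dots>\gamma_N>0$ with sum $\delta$, and define $\mathrm P^\pm$ by Lemma 6.1 with $\theta_i=\mp\gamma_i$.

*Step 2: the limiting vote.* Almost surely, for all large $n$, the tree trained on $S_i$ is $\mp\chi_{S_i}$, and the empirical risks increase strictly with $i$. Each best-scored tree then keeps its candidate of least index. That index equals $i$ with probability
$$w_i=\int_{i-1}^i\frac kN\Big(1-\frac tN\Big)^{k-1}dt.$$
Bounding the integrand and its derivative gives
$$w_i\le T^{-1},\qquad0\le w_i-w_{i+1}\le T^{-2},\qquad\sum_{i>Jd}w_i\le e^{-Jd/T}\le d^{-1}.$$
By the strong law, the average vote converges to $\pm F$, where $F=-\sum_iw_i\chi_{S_i}$. The densities are at most two, so it remains to show that $\mathrm U(\chi F\le0)\le C\log d/\sqrt d$.

*Step 3: equalizing the weights.* Put $w_i'=w_{jd}$ if $S_i\in\mathcal H_j$, and $w'_i=0$ for $i>Jd$. Let $F'=-\sum_iw_i'\chi_{S_i}$. For $i\le Jd$ we have $0\le w_i-w_i'\le d/T^2$. By monotonicity and telescoping, $\sum_{i\le Jd}(w_i-w_i')\le d/T$. Parseval's identity now gives
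$$\mathbb E_{\mathrm U}(F-F')^2\le\frac{d^2}{T^3}+\frac1{dT}\le2d^{-5/2}.$$
By (6.6), outside a set of measure at most $J/(d+1)$,
$$\chi F'=\sum_{j=1}^Jw_{jd}=\frac1d\sum_iw_i'\ge\frac1d\Big(1-\frac1d-\frac dT\Big)\ge\frac1{2d}.$$
Chebyshev's inequality yields
$$\mathrm U(\chi F\le0)\le\frac J{d+1}+\frac8{\sqrt d}\le\frac{C\log d}{\sqrt d}.$$
This completes the proof. ∎

## 7 Conclusion

The strength of the parity counterexample is governed by the single parameter $\Lambda=(s/d)\min\{s,\log m\}$. When the trees can jointly cover all coordinates, an error near 50% is forced exactly when $\Lambda$ is near zero. Beyond that range the optimal error decays exponentially in $\Lambda$, and nested Hamming votes attain this decay. Trained forests can realize such votes with either sign, which turns the example into one with error close to 100%.

Two refinements remain open. For general forests we have not determined the constant in the exponent of Theorem 3.1, and the two bounds in Theorem 3.2 differ by a factor $\sqrt{\log(2/\lambda)}$.
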